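# The price of simultaneous alignment over a class of non-additive interference channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padakandla and Pradhan exhibited a non-additive interference channel on which coset codes align interference at all receivers at once. They conjectured that, in general, a user must trade its own rate against the help it gives by aligning. We determine this trade-off, over *all* codes, for a class of fully connected $K$-user channels on a prime field. Each cross link applies a permutation, the direct links fade, and each receiver also sees its own input without interference with probability $a$. If $a$ exceeds an explicit threshold below 1, a transmitter must pay separately for receivers whose cross maps are linearly independent. If, in addition, nonconstant linear combinations of each transmitter's cross maps have small fibres, coset codes meet this bound and we obtain the capacity region. Both conditions hold for permutation polynomials of bounded degree over large prime fields when $a>1-\frac1{2d}$, where $d$ is the largest dimension spanned by the cross maps of one transmitter. For three users with non-vanishing direct gains and $a$ above the threshold, one non-affine cross link among linear ones removes the entire benefit of simultaneous alignment.

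## I. Introduction and Preliminaries

Interference alignment asks several codebooks to fit together at a receiver (Rx) that wants none of them. On additive interference channels (ICs), one structure can serve all Rxs at once [3]. Padakandla and Pradhan [1], building on [2], showed that coset codes can also align non-additive interference. In [1, Ex. 3] they do so at all three Rxs of a binary 3-user IC, and every user attains its point-to-point (PTP) capacity. How far does this extend? A footnote to that example conjectures that, in general, a transmitter (Tx) faces a trade-off between serving its own Rx and helping other Rxs by aligning.

Earlier work approaches this question in three ways. First, [2, Ex. 5] and Shirani and Pradhan [4] study additive channels on which aligning hides a desired signal inside the interference. The latter show that quasi-linear codes then outperform the scheme of [2]. Second, Krishnamurthy and Jafar [5] find limits to simultaneous alignment on finite field ICs for linear schemes. Third, Jafarian and Vishwanath [6] attain $K/2$ degrees of freedom on several polynomial ICs. Their converse, like the trade-off bound in [4], constrains two users at a time. We know of no converse, valid for all codes, that charges a Tx for having to be structured in two incompatible ways.

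In this article we prove such a converse and match it with coset codes. On our channels the interference at any *one* Rx becomes additive after relabelling the inputs, but different Rxs need different relabellings. Under the conditions stated in the abstract, the capacity region is determined by the linear dependencies among these relabellings. Section II treats three users and Section III treats $K$ users. Sections IV and V contain the main proofs. The conjecture in [1] is informal, and we establish one precise form of it for this class. We do not determine the capacity regions of the binary examples in [1].

The converse is a sum-product statement. Its character sum step follows the Fourier method for large subsets of a prime field, as in Garaev [7]; see [8] for entropic sum-product bounds on scalar variables. A channel converse needs a version for length-$n$ vectors with no loss proportional to $n$. We obtain one by adapting Samorodnitsky's idea [9] of controlling a noisy function through its random marginals. His $L^2$ bound takes Rényi entropies as input, whereas Fano's inequality supplies only Shannon entropies. Lemmas 1 and 2 close this gap.

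Throughout, $q\ge5$ is prime, $\mathcal F_q$ is the field with $q$ elements, $\omega=e^{2\pi\mathrm i/q}$ and $[K]=\{1,\dots,K\}$ with $K\ge3$. Logarithms, entropies and rates are to base $q$. Maps and products act on vectors coordinatewise. Fix $a\in(0,1)$ and $\beta\in(0,1]$. We write $\tilde Z$ for $Z$ with each coordinate independently retained with probability $a$ and erased otherwise.

Our channels are memoryless, with inputs $X_j\in\mathcal F_q$ and outputs

$$
Y_j=\big(G_j,\;G_jX_j+S_j,\;\tilde X_j\big),\qquad S_j=\sum_{k\ne j}\sigma_{jk}(X_k),\qquad j\in[K]. \tag{1}
$$

The *cross maps* $\sigma_{jk}$ are permutations of $\mathcal F_q$. Subtracting known constants, we assume $\sigma_{jk}(0)=0$. The gain $G_j$ is $0$ with probability $1-\beta$ and is otherwise uniform on $\mathcal F_q\setminus\{0\}$. It plays the role of the multiplicative noise in [1, Ex. 3]. Gains and erasures are mutually independent and independent of the inputs. The PTP capacity of a user, meaning its capacity when $S_j$ is known at Rx $j$, is

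$$C=a+(1-a)\beta .$$

We let $\mathscr C$ denote the capacity region under vanishing average error probability.

Let $\mathcal V_k$ be the $\mathcal F_q$-span of the functions $\sigma_{jk}$, $j\ne k$. The *rank* of the channel is $d=\max_k\dim\mathcal V_k$. With $\phi$ ranging over the nonzero elements of $\bigcup_k\mathcal V_k$, define

$$
\mu=\max_\phi\Big|\frac1q\sum_{x\in\mathcal F_q}\omega^{\phi(x)}\Big|,\qquad L=\max\Big\{2,\ \max_{\phi,\,y}|\phi^{-1}(y)|\Big\}.
$$

Each such $\phi$ is nonconstant, so $\mu<1$. Finally, let

$$
\theta(a)=\frac{\sinh\big(\frac a2\ln(q-1)\big)}{\sinh\big((1-\frac a2)\ln(q-1)\big)} .
$$

This function increases from 0 to 1 on $(0,1)$. Hence, for every choice of cross maps, the condition $\mu\le\theta(a)^d$ holds for all $a$ close enough to 1.

## II. 3-user interference channels

We begin with a channel that differs from an additive one in a single link.

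**Example 1.** Let $K=3$, $\beta=1$ and $q\equiv2\pmod 3$, so that cubing permutes $\mathcal F_q$. Let

$$S_1=X_2+X_3,\qquad S_2=X_1+X_3^3,\qquad S_3=X_1+X_2 .$$

Every user obtains rate $a$ from $\tilde X_j$ alone. Rx $j$ also learns $S_j$ wherever $X_j$ is unerased. If users 2 and 3 share a good linear code of rate just below $a$, Rx 1 therefore recovers all of $S_1$, and user 1 can send uncoded. This achieves $(1,a,a)$. Rx 2 can be served equally well, with user 3 sending cube roots of codewords.

Can user 3 serve both Rxs at once? It would need many words $x$ for which both $x$ and $x^3$ lie in small codes. It can impose two sets of parity checks, but their redundancies then add. The following proposition shows that, for $a$ large enough, no code does better.

**Proposition 1.** *Consider channel (1) with $K=3$, $\beta=1$ and arbitrary cross maps.*

*(i) If $d=1$, then for every $a$ the region $\mathscr C$ consists of the nonnegative triples with $R_j\le1$ and $R_j+R_k\le1+a$ for all $j\neq k$. The sum capacity is $\frac32(1+a)$.*

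*(ii) If $d=2$ and $\mu\le\theta(a)^2$, then $\mathscr C$ is given by the same inequalities together with*

$$R_1+R_2+R_3\le1+2a .$$

*All of $\mathscr C$ is then achieved by time sharing among $(1,a,a)$, $(a,1,a)$ and $(a,a,1)$.*

The proof is at the end of Section III. In Example 1 with $q=5$, each nonzero $\phi=c_1x+c_2x^3$ is odd and does not vanish at both 1 and 2. This gives $\mu=\frac15(3+2\cos\frac{2\pi}5)<0.724$, while $\theta(0.94)^2>0.75$. So (ii) applies for $a\ge0.94$. By the proof of Corollary 1 below, it also applies for any fixed $a>\frac34$ once $q$ is large.

Is a condition on $a$ needed at all? It is, as a small-alphabet construction in the spirit of [6] shows.

**Proposition 2.** *In Example 1, if $a<\frac1{12}$ is fixed and $q$ is large enough, the sum capacity exceeds $1+2a$.*

*Proof.* Let $A=\lfloor\sqrt q/\ln q\rfloor$. Take independent inputs, with $X_1,X_2$ uniform on $\{0,\dots,A\}$ and $X_3$ uniform on $\{0,\dots,\lfloor A^{1/3}\rfloor\}$. Each $S_j$ lies in $\{0,\dots,2A\}$. A letter $x'\ne X_j$ is consistent with $Y_j$ only if $G_j(X_j-x')+S_j$ also lies in this set. Some wrong letter is therefore consistent with probability at most $A(2A+1)/(q-1)$, which tends to 0. By Fano's inequality the three values $I(X_j;Y_j)$ tend to $\frac12,\frac12,\frac16$. Treating interference as noise achieves these rates, and $\frac76>1+2a$. ∎

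## III. $K$-user interference channels

With more users, the cross maps of a Tx can be linearly dependent without being proportional. Parity checks imposed on two of them then control every linear combination of the two at no further cost. This suggests that a Tx should pay only for linearly independent maps.

Call a set $\mathcal I\subseteq[K]\setminus\{k\}$ *$k$-independent* if the functions $\sigma_{jk}$, $j\in\mathcal I$, are linearly independent. Let $\mathcal R$ be the set of $(R_1,\dots,R_K)\in[0,C]^K$ such that

$$
\sum_{j\in\mathcal I}(R_j-a)\;\le\;1-R_k\qquad\text{for every }k\text{ and every }k\text{-independent }\mathcal I. \tag{2}
$$

The left side is the total gain of the users in $\mathcal I$ over the baseline $a$. The right side is the redundancy of user $k$. On an additive channel only sets with $|\mathcal I|\le1$ occur, so this redundancy need only cover the largest single gain. In general it must cover a sum of gains.

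**Proposition 3 (converse).** *If $\mu\le\theta(a)^d$, then $\mathscr C\subseteq\mathcal R$.*

**Proposition 4 (achievability).** *If $L^{d+1}\le q$, then every point of $\mathcal R$ is achievable using coset codes. Points of $\mathcal R$ with at most one coordinate above $a$ are achievable without this condition.*

**Corollary 1.** *Fix integers $d\ge1$ and $t\ge2$, and fix $a\in(1-\frac1{2d},1)$. There is a $q_0=q_0(a,d,t)$ such that, for every prime $q\ge q_0$ and all $K$ and $\beta$, every channel (1) of rank $d$ whose cross maps are polynomials of degree at most $t$ has $\mathscr C=\mathcal R$. Its symmetric capacity is*

$$a+(1-a)\min\Big\{\beta,\frac1{d+1}\Big\}.$$

*In particular, all users of such a channel can achieve their PTP capacities simultaneously if and only if $\beta\le\frac1{d+1}$.*

*Proof.* Let $q>t$. Every nonzero $\phi\in\mathcal V_k$ is a polynomial of degree between 1 and $t$, so $L\le t$. Weil's bound [10, Thm. 5.38] states that $|\sum_x\omega^{\phi(x)}|\le(\deg\phi-1)\sqrt q$ for such $\phi$. Hence $\mu\le(t-1)q^{-1/2}$. As $q\to\infty$ we have $\theta(a)^d\sim q^{-d(1-a)}$, and $d(1-a)<\frac12$. Both propositions therefore apply for large $q$. At a common rate $R$, inequality (2) reads $R\le a+\frac{1-a}{|\mathcal I|+1}$, and the largest value of $|\mathcal I|$ is $d$. ∎

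**Example 2.** Let $q\equiv2\pmod3$, $4\le K<q$, $\beta=1$ and

$$\sigma_{jk}(x)=(x+j)^3-j^3=x^3+3jx^2+3j^2x .$$

By the Vandermonde determinant, any three cross maps of a Tx are independent, and $d=3$. For fixed $a>\frac56$ and large $q$, the symmetric capacity is $a+\frac{1-a}4$, whatever the value of $K$. Time sharing among the permutations of $(1,a,\dots,a)$ gives $a+\frac{1-a}K$, while linear cross maps allow $a+\frac{1-a}2$. Thus simultaneous alignment improves on this time sharing for $K\ge5$, and its gain over $a$ is exactly half of that on the additive channel.

*Proof of Proposition 1.* If $d=1$, every nonzero $\phi\in\mathcal V_k$ is a permutation. Then $\mu=0$ and $L^2=4\le q$, so Propositions 3 and 4 give (i).

If $d=2$, the constraints (2) say that $\sum_{j\in\mathcal J}(R_j-a)\le1-a$ for every nonempty $\mathcal J\subseteq[3]$. They are necessary by Proposition 3. They imply $\sum_j\max\{R_j-a,0\}\le1-a$, so the rate triple is dominated by a convex combination of the three listed points. Those points are achievable by the second part of Proposition 4. ∎

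## IV. A converse for all codes

### A. Entropy deficits

For a random vector $Z\in\mathcal F_q^n$, define

$$
\Delta(Z)=n-H(Z),\qquad \Delta_a(Z)=an-I(Z;\tilde Z)=\mathbb E_{\mathcal A}\big[\,|\mathcal A|-H(Z_{\mathcal A})\big],
$$

where $\mathcal A$ is the random set of retained coordinates. Both deficits are nonnegative. Both are unchanged when a permutation of $\mathcal F_q$ is applied coordinatewise, and neither increases when an independent vector is added to $Z$. A good erasure code of rate $a$ has $\Delta_a=o(n)$, although its $\Delta$ is linear in $n$.

Write $\theta=\theta(a)$ and $\lambda=\sqrt\theta$. Let $\kappa(v|z)=\lambda 1_{\{v=z\}}+(1-\lambda)/q$, and let $\kappa^n$ be the product kernel. The noise operator $Tf(v)=\sum_z\kappa^n(v|z)f(z)$ is self-adjoint. All norms are taken under the uniform probability measure. We use the sharp hypercontractive inequality for a uniform $q$-point space [11], [12, Thm. 10.18]. For our value of $\lambda$, it states that

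$$
\|Tf\|_2\le\|f\|_{2/(2-a)}\qquad\text{for all }f:\mathcal F_q\to\mathbb R. \tag{3}
$$

For jointly distributed $Z,V\in\mathcal F_q^n$, put

$$
D(V|Z)=\mathbb E\log\frac{p_{V|Z}(V|Z)}{\kappa^n(V|Z)}=-H(V|Z)-\sum_{i=1}^n\mathbb E\log\kappa(V_i|Z_i).
$$

**Lemma 1.** *For every joint law of $(Z,V)$, we have $\Delta(V)\le2D(V|Z)+\Delta_a(Z)$.*

With $a\Delta(Z)$ in place of $\Delta_a(Z)$, this is the usual entropic form of hypercontractivity [13]. The replacement is what makes our converse tight.

*Proof.* First let $n=1$. Take $f=(qp_Z)^{1-a/2}$ and $g=(qp_V)^{1/2}$, so that $\|f\|_{2/(2-a)}=\|g\|_2=1$. By Jensen's inequality, the Cauchy–Schwarz inequality and (3),

$$
\mathbb E\log\frac{q^{-1}\kappa(V|Z)f(Z)g(V)}{p_{ZV}(Z,V)}\le\log\big(\|Tf\|_2\|g\|_2\big)\le0 .
$$

The left side equals $\frac12\Delta(V)-\frac a2\Delta(Z)-D(V|Z)$. Since $\Delta_a(Z)=a\Delta(Z)$ when $n=1$, this case follows.

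For general $n$, draw the erasures in $\tilde Z$ independently of $(Z,V)$, and let $U_i=(V_1,\dots,V_{i-1},\tilde Z_{i+1},\dots,\tilde Z_n)$. Apply the case $n=1$ to the law of $(Z_i,V_i)$ given $U_i$, and average:

$$
1-a-\big[H(V_i|U_i)-aH(Z_i|U_i)\big]\le2\big[-H(V_i|Z_i,U_i)-\mathbb E\log\kappa(V_i|Z_i)\big]. \tag{4}
$$

Since $H(V_i|Z_i,U_i)\ge H(V_i|Z,V_1,\dots,V_{i-1})$, the right sides of (4) sum to at most $2D(V|Z)$.

Let $h$ be the entropy of one erasure indicator. Then $H(\tilde Z_i|U_i)=h+aH(Z_i|U_i)$ and $H(\tilde Z)=nh+an-\Delta_a(Z)$. As in the Csiszár sum identity, the differences

$$
H(V_i|U_i)-H(\tilde Z_i|U_i)=H(V_1,\dots,V_i,\tilde Z_{i+1},\dots,\tilde Z_n)-H(V_1,\dots,V_{i-1},\tilde Z_i,\dots,\tilde Z_n)
$$

telescope to $H(V)-H(\tilde Z)$. Therefore

$$\sum_i\big[H(V_i|U_i)-aH(Z_i|U_i)\big]=H(V)-an+\Delta_a(Z),$$

and the left sides of (4) sum to $\Delta(V)-\Delta_a(Z)$. ∎

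The density of $Z$ can have a large $L^2$ norm after noise even when $\Delta_a(Z)$ is small. We therefore reweight it by a symmetric Sinkhorn scaling [14].

**Lemma 2.** *For every $Z\in\mathcal F_q^n$ there is a function $f\ge0$, positive exactly on the support of $Z$, such that*

$$\|Tf\|_2=1\qquad\text{and}\qquad\mathbb E\log f(Z)\ge\Delta(Z)-\tfrac12\Delta_a(Z).$$

*Proof.* Minimize $\frac12\|Tf\|_2^2-\mathbb E\ln f(Z)$ over nonnegative $f$ with this support. Since $\|Tf\|_2\ge q^{-n}\max f$, the functions in a sublevel set are uniformly bounded above. They are then also bounded away from zero on the support. So a minimizer exists. Setting its partial derivatives to zero gives

$$p_Z(z)=q^{-n}f(z)\,T^2f(z)\qquad\text{for all }z,$$

where both sides vanish off the support. Summing over $z$ gives $\|Tf\|_2^2=1$.

Define $p_{ZV}(z,v)=q^{-n}f(z)\kappa^n(v|z)\,Tf(v)$. Its marginals are $p_Z$ and $q^{-n}(Tf)^2$. Hence

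$$
\Delta(V)=2\,\mathbb E\log Tf(V),\qquad \Delta(Z)+D(V|Z)=\mathbb E\log f(Z)+\mathbb E\log Tf(V).
$$

Thus $\mathbb E\log f(Z)=\Delta(Z)+D(V|Z)-\frac12\Delta(V)$, and Lemma 1 completes the proof. ∎

### B. Deficits at different receivers add

**Lemma 3.** *Let $\sigma_1,\dots,\sigma_m:\mathcal F_q\to\mathcal F_q$ satisfy*

$$\Big|\frac1q\sum_{x\in\mathcal F_q}\omega^{\sum_jc_j\sigma_j(x)}\Big|\le\theta^m\qquad\text{for all nonzero }c\in\mathcal F_q^m .$$

*Let $X,B_1,\dots,B_m$ be random vectors in $\mathcal F_q^n$, with each $B_j$ independent of $X$. Then*

$$
\sum_{j=1}^m\Delta\big(\sigma_j(X)+B_j\big)\le\Delta(X)+\sum_{j=1}^m\Delta_a(B_j).
$$

*Proof.* Put $S_j=\sigma_j(X)+B_j$. Let $f_j$ and $g_j$ be the functions that Lemma 2 provides for $S_j$ and $B_j$. Define

$$
F_j(y)=q^{-n}\sum_bf_j(y+b)g_j(b)=\mathbb E\,\frac{f_j(y+B_j)\,g_j(B_j)}{q^np_{B_j}(B_j)} .
$$

Apply Jensen's inequality to this expectation and average over $y=\sigma_j(X)$. Independence, Lemma 2 and $\Delta_a(S_j)\le\Delta_a(B_j)$ give

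$$
\mathbb E\log F_j(\sigma_j(X))\ge\mathbb E\log f_j(S_j)+\mathbb E\log g_j(B_j)-\Delta(B_j)\ge\Delta(S_j)-\Delta_a(B_j). \tag{5}
$$

Write $\hat f(\xi)=q^{-n}\sum_yf(y)\omega^{-\xi\cdot y}$, and let $|\xi|$ be the Hamming weight of $\xi$. We have $|\hat F_j|=|\hat f_j||\hat g_j|$ and $\widehat{Tf}(\xi)=\lambda^{|\xi|}\hat f(\xi)$. By Cauchy–Schwarz and Parseval,

$$
\sum_\xi\theta^{|\xi|}|\hat F_j(\xi)|\le\|Tf_j\|_2\|Tg_j\|_2=1. \tag{6}
$$

Let $F(x)=\prod_jF_j(\sigma_j(x))$. Fourier inversion gives

$$
q^{-n}\sum_xF(x)=\sum_{\xi_1,\dots,\xi_m}\ \prod_{j=1}^m\hat F_j(\xi_j)\ \prod_{i=1}^n\Big(\frac1q\sum_{u\in\mathcal F_q}\omega^{\sum_j\xi_{ji}\sigma_j(u)}\Big).
$$

The $i$th factor in the last product equals 1 if $\xi_{1i}=\dots=\xi_{mi}=0$, and has modulus at most $\theta^m$ otherwise. In both cases its modulus is at most $\theta^{|\{j:\,\xi_{ji}\ne0\}|}$. The last product therefore has modulus at most $\prod_j\theta^{|\xi_j|}$, and (6) yields $q^{-n}\sum_xF(x)\le1$. By Jensen's inequality,

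$$\mathbb E\log F(X)-\Delta(X)=\mathbb E\log\frac{F(X)}{q^np_X(X)}\le0 .$$

Summing (5) over $j$ now proves the lemma. ∎

### C. Proof of Proposition 3

Take a sequence of codes achieving $(R_1,\dots,R_K)$, and let $X_j,S_j,G_j,Y_j$ now denote blocks of length $n$. The inputs $X_j$ are independent. Fano's inequality gives $nR_j\le I(X_j;Y_j)+o(n)$. Revealing $S_j$ to Rx $j$ shows that $R_j\le C$. Since $I(X_k;Y_k)\le H(X_k)$,

$$
\Delta(X_k)\le n(1-R_k)+o(n). \tag{7}
$$

Next, $G_j$, $S_j$ and the pair $(X_j,\tilde X_j)$ are mutually independent. Hence

$$
I(X_j;Y_j)=I(X_j;\tilde X_j)+I(X_j;G_jX_j+S_j\,|\,\tilde X_j,G_j)\le an-\Delta_a(X_j)+n-H(S_j),
$$

and so

$$
n(R_j-a)\le\Delta(S_j)-\Delta_a(X_j)+o(n). \tag{8}
$$

Fix $k$ and a $k$-independent set $\mathcal I$. If $\mathcal I$ is empty, (2) follows from $R_k\le C\le1$. If $\mathcal I=\{j\}$, it follows from (7), (8) and $\Delta(S_j)\le\Delta(X_k)$.

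Suppose $|\mathcal I|\ge2$, and let $\pi$ be a permutation of $\mathcal I$ without fixed points. For $j\in\mathcal I$, write $S_j=\sigma_{jk}(X_k)+B_j$ with $B_j=\sum_{l\ne j,k}\sigma_{jl}(X_l)$. The vector $B_j$ is independent of $X_k$. It contains $\sigma_{j\pi(j)}(X_{\pi(j)})$ as an independent summand, so $\Delta_a(B_j)\le\Delta_a(X_{\pi(j)})$.

Every nontrivial combination of the maps $\sigma_{jk}$, $j\in\mathcal I$, is a nonzero element of $\mathcal V_k$, and $\mu\le\theta^d\le\theta^{|\mathcal I|}$. Lemma 3 thus gives

$$\sum_{j\in\mathcal I}\Delta(S_j)\le\Delta(X_k)+\sum_{j\in\mathcal I}\Delta_a(X_j).$$

When (8) is summed over $\mathcal I$, the terms $\Delta_a(X_j)$ cancel exactly. We obtain $n\sum_{j\in\mathcal I}(R_j-a)\le\Delta(X_k)+o(n)$, and (7) gives (2). ∎

## V. Achievability using coset codes

As in [2], each Tx makes several functions of its input lie in cosets of linear codes shared with other Txs. We describe the cosets by syndromes, following Körner and Marton [15]. We first analyse uniform inputs with public labels and then fix the labels, as in [16].

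*Proof of Proposition 4.* Fix a point of $\mathcal R$ and $\epsilon>0$. Put $r_j=\max\{R_j-a,0\}$ and $m_j=\lfloor nr_j\rfloor$.

**Labels.** Let $\mathbf P$ be a uniformly random $n\times n$ matrix over $\mathcal F_q$, and let $\mathbf P_j$ consist of its first $m_j$ rows.

For each $k$, scan the indices $j\ne k$ with $r_j>0$ in order of non-increasing $r_j$. Place $j$ in $\mathcal I_k$ if $\sigma_{jk}$ is outside the span of the maps already chosen. Then $\mathcal I_k$ is $k$-independent, so (2) gives $\sum_{j\in\mathcal I_k}m_j\le n(1-R_k)$. Thus

$$e_k=\lceil n(1-R_k+2\epsilon)\rceil-\sum_{j\in\mathcal I_k}m_j$$

is positive. Independently of $\mathbf P$, choose uniformly random functions $b_k:\mathcal F_q^n\to\mathcal F_q^{e_k}$. The *label* of a word $x$ at Tx $k$ is

$$\ell_k(x)=\Big(b_k(x),\ \big(\mathbf P_j\,\sigma_{jk}(x)\big)_{j\in\mathcal I_k}\Big).$$

By the order of the scan, each $\sigma_{jk}$ with $r_j>0$ is a linear combination of maps $\sigma_{lk}$ with $l\in\mathcal I_k$ and $m_l\ge m_j$. So $\ell_k(x)$ determines $\mathbf P_j\,\sigma_{jk}(x)$ for *every* $j\ne k$.

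**Decoding.** Let the inputs be independent and uniform on $\mathcal F_q^n$, and reveal all labels to all Rxs. Rx $k$ computes $\mathbf P_kS_k$ from the labels, and then $\mathbf P_k(G_kX_k)$ from its output. It looks for the unique $x'$ that matches the unerased coordinates of $X_k$ and satisfies

$$\ell_k(x')=\ell_k(X_k),\qquad\mathbf P_k(G_kx')=\mathbf P_k(G_kX_k).$$

Condition on $X_k=x$, on the set $\mathcal E$ of erased positions, and on the subset $\mathcal E_0\subseteq\mathcal E$ where the gain is zero. With probability tending to 1,

$$|\mathcal E|\le n(1-a+\epsilon),\qquad|\mathcal E_0|\le n(1-C+\epsilon)\le n(1-R_k+\epsilon).$$

Assume these bounds. A *competitor* is a word $x'\ne x$ that agrees with $x$ outside $\mathcal E$. Put $w_j=\sigma_{jk}(x')-\sigma_{jk}(x)$ for $j\in\mathcal I_k$, and $w_k=G_k(x'-x)$. Split the competitors into two classes.

- For those that agree with $x$ outside $\mathcal E_0$, let $N=|\mathcal E_0|$ and $\mathcal J=\mathcal I_k$.
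- For the others, let $N=|\mathcal E|$. Let $\mathcal J=\mathcal I_k\cup\{k\}$ if $r_k>0$, and $\mathcal J=\mathcal I_k$ otherwise.

In either class, competitors differ from $x$ only within a fixed set of $N$ positions. Also $|\mathcal J|\le d+1$, and $w_j\ne0$ for all $j\in\mathcal J$. Using $r_k\ge R_k-a$ for the second class, we have in both classes

$$M:=e_k+\sum_{j\in\mathcal J}m_j\ \ge\ N+n\epsilon-1. \tag{9}$$

A competitor survives only if $b_k(x')=b_k(x)$ and $\mathbf P_jw_j=0$ for all $j\in\mathcal J$. Call it *regular* if the vectors $w_j$, $j\in\mathcal J$, are linearly independent, and *singular* otherwise. Given the gains, a regular competitor survives with probability at most $q^{-M}$. A singular one survives with probability at most

$$q^{-e_k-\max_{j\in\mathcal J}m_j}\le q^{-M/(d+1)} .$$

**Counting singular competitors.** A singular competitor satisfies $\sum_{j\in\mathcal J}c_jw_j=0$ for some nonzero $c\in\mathcal F_q^{\mathcal J}$. Set $c_k=0$ if $k\notin\mathcal J$. Since each $w_j$ is nonzero, $c$ has at least two nonzero entries. Hence $\phi=\sum_{j\in\mathcal I_k}c_j\sigma_{jk}$ is a nonzero element of $\mathcal V_k$. At each of the $N$ free positions,

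$$\phi(x_i')-\phi(x_i)+c_kG_{ki}(x'_i-x_i)=0 .$$

If $c_k=0$ or $i\in\mathcal E_0$, this equation has at most $L$ solutions $x_i'$. Otherwise $G_{ki}$ is uniform on $q-1$ values, and each $x'_i\ne x_i$ is a solution for at most one of them. The expected number of solutions is then at most $2\le L$.

The gains are independent across positions, and there are at most $q^{d+1}$ choices of $c$. So the expected number of singular competitors in a class is at most $q^{d+1}L^N$. If $L^{d+1}\le q$, the probability that some competitor in the class survives is at most

$$q^{N-M}+q^{d+1}\,q^{(N-M)/(d+1)},$$

which tends to 0 by (9). If at most one $r_j$ is positive, then $|\mathcal J|\le1$ at every Rx. There are then no singular competitors, and no condition on $L$ is needed.

**Fixing the labels.** The label $\ell_k$ takes at most $q^{n(1-R_k+2\epsilon)+1}$ values. So the probability that fewer than $q^{n(R_k-3\epsilon)}$ words share the label of $X_k$ is at most $q^{1-n\epsilon}$. We can therefore fix $\mathbf P$, the functions $b_k$ and the $K$ label values so that the conditional error probability tends to 0 and at least $q^{n(R_k-3\epsilon)}$ words carry the $k$th label, for every $k$.

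Given these choices, the inputs are independent, and each is uniform on the words carrying its label. Use these sets as codebooks. Letting $\epsilon\to0$ completes the proof. ∎
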